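# A SHORT PROOF OF STRONG SELECTION CONSISTENCY FOR SPARSE GAUSSIAN MIXED FREQUENCY VAR(1) MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chakraborty, Khare and Michailidis (2023) showed that a spike-and-slab pseudo-posterior for a mixed-frequency vector autoregression concentrates on the true activity graph. We give a short, self-contained proof for their model (Gaussian errors, lag one, fixed dampening parameter, dimension $p\to\infty$) and their prior. We assume error eigenvalues bounded above and below, a minimum signal strength, mild restrictions on the slab variance, and a prior cost per edge that is at least $p^{2+\epsilon}$ and large enough relative to the row sparsity. The proof reduces every row to a scalar regression and integrates one bound on a fractional moment of the likelihood ratio. Examples show that the main rate conditions cannot be dropped. The original assumptions appear in a supplement that we could not consult, so we have not verified that they imply ours.

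**Key words and phrases:** Likelihood ratio, method of mixtures, mixed frequencies, pseudo-likelihood, strong selection consistency.

## 1. Introduction

Economic indicators arrive on different schedules: output is reported by quarter, and employment and prices by month. One way to model them jointly is to split each monthly series into three quarterly ones and fit a vector autoregression (VAR) to the enlarged vector (Ghysels (2016)). Chakraborty, Khare and Michailidis (2023), henceforth CKM, adapt this approach to high dimensions with a structured transition matrix, a block-diagonal pseudo-likelihood, and a spike-and-slab prior. Their main result, Theorem 1 of that paper, states that the pseudo-posterior probability of the true sparsity pattern tends to one.

The closest earlier result is that of Ghosh, Khare and Michailidis (2021) for a single frequency. Proofs in this area usually treat overfitted, underfitted and large models separately, as in Narisetty and He (2014). They control the sample covariance through the stability measures of Basu and Michailidis (2015). With mixed frequencies, each monthly series also contributes a trivariate regression, and CKM identify these regressions as their main difficulty. We know of no later simplification.

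Our proof rests on three observations.

1. After a change of basis, each trivariate regression is exactly a scalar conjugate regression with two extra covariates.
2. A fractional moment of the likelihood ratio can be bounded one time step at a time. Integrating this bound over a model controls its fit, its determinant, and the cost of its missing edges together.
3. The likelihood ratio of a row has mean one, even though the pseudo-likelihood ignores correlations between rows. This disposes of very large models.

When the logarithm of the prior cost of an edge grows slightly faster than the row sparsity, these observations suffice. No restricted eigenvalue bound, covering argument or spectral density is needed. For lighter penalties and stable processes, we add one standard concentration estimate.

The individual tools are known. The first observation uses the classical factorization of the inverse-Wishart law; see Chan (2022) for its use in VAR models. Fractional powers of likelihood ratios appear in Walker and Hjort (2001) and Zhang (2006), and Ziemann (2024) uses them for autoregressions without stability. Our stepwise conditioning is close to Ziemann (2022). Integrating over the parameter is the method of mixtures (de la Peña, Lai and Shao (2009); Abbasi-Yadkori, Pál and Szepesvári (2011)). The mean-one argument follows Ghosal, Ghosh and van der Vaart (2000). Our contribution is to combine these tools into a direct bound on the posterior odds.

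The comparison with CKM has one limitation. Their Assumptions A1–A4 and their proof appear only in an online supplement, which was not available to us. The model, prior and conclusion below are theirs, but the hypotheses are our own formulation, and we have not checked that A1–A4 imply them. Remark 1 describes what can be compared.

Section 2 describes the model and the prior, and Section 3 states the results. Section 4 contains the proof. Section 5 shows why the main rate conditions are needed.

## 2. The Mixed Frequency VAR Model

There are $k_1$ monthly and $k_2$ quarterly series. Put $k=k_1+k_2$ and $p=3k_1+k_2$. The vector $y^t\in\mathbb R^p$ for quarter $t$ consists of the blocks $\boldsymbol y^t_{i,\mathrm H}=(y^t_{i,\mathrm H},y^{t-1/3}_{i,\mathrm H},y^{t-2/3}_{i,\mathrm H})'$ and the scalars $y^t_{j,\mathrm L}$. For a fixed, known $\theta\in(0,1)$, define $z^t=Jy^t\in\mathbb R^k$ by
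$$z^t_i=(1,\theta,\theta^2)\,\boldsymbol y^t_{i,\mathrm H},\qquad z^t_{k_1+j}=y^t_{j,\mathrm L}.$$
Let $a_1',\dots,a_k'$ be the rows of a $k\times k$ matrix $A$, and let $\delta=(\theta^2,\theta,1)'$. With lag one, the model $y^t=Wy^{t-1}+\varepsilon^t$ in (2.6)–(2.7) of CKM reads
$$\boldsymbol y^t_{i,\mathrm H}=\delta\,a_i'z^{t-1}+\boldsymbol\varepsilon^t_{i,\mathrm H},\qquad y^t_{j,\mathrm L}=a_{k_1+j}'z^{t-1}+\varepsilon^t_{j,\mathrm L},\qquad t=1,\dots,n.\tag{2.1}$$
The pseudo-likelihood treats the $k$ error blocks as independent, with laws $\mathcal N_3(0,\Sigma_i)$ for monthly rows and $\mathcal N(0,\sigma_i^2)$ for quarterly rows.

### 2.1. Prior distributions

The activity graph $\mathcal G$ is the support of $A$. Each entry is active independently with probability $q$. Given $\mathcal G$ and the variances, the active entries of row $i$ are independent $\mathcal N(0,\tau^2\sigma_i^2)$. For a monthly row, $\sigma_i^2$ means $(\delta'\Sigma_i^{-1}\delta)^{-1}$. CKM list the entries of $\delta$ in a different order when they define this variance; we read their vector as the loading vector in (2.1).

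The variances are independent across rows. For quarterly rows, $\sigma_i^2$ is inverse-gamma, $\mathrm{IG}(\alpha,\beta)$. For monthly rows, $\Sigma_i$ has the inverse-Wishart density proportional to
$$|\Sigma_i|^{-(\omega+4)/2}\exp\{-\operatorname{tr}(V\Sigma_i^{-1})/2\}.$$
The numbers $\alpha,\beta,\omega>0$ and the positive definite matrix $V$ are fixed, while $q$ and $\tau$ may depend on $n$. There is no restriction on the model size. We write $\pi_{\rm pseudo}(\cdot\mid\mathcal Y)$ for the resulting pseudo-posterior on graphs.

## 3. High-Dimensional Selection Results

Under $\mathbb P_0$, the data follow (2.1) with matrix $A_0$, rows $a_{0i}'$, graph $\mathcal G_0$ and transition matrix $W_0$. The errors are independent $\mathcal N_p(0,\Sigma_0)$, where $\Sigma_0$ need not be block diagonal. The initial value $y^0$ is centered Gaussian and independent of the errors. Throughout, $p=p_n\to\infty$.

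Let $b$ be one plus the largest number of nonzero entries in a row of $A_0$. Let $s$ be the smallest modulus of a nonzero entry, with $s=1$ if $A_0=0$. Put
$$\rho=\frac q{1-q},\qquad \kappa=\frac{\tau\sqrt n}{\rho},\qquad v=1+\max_{t\le n,\ l\le p}\operatorname{Var}(y^t_l),\qquad \zeta=\frac{1+\max_i\|a_{0i}\|^2}{\tau^2}.$$
The number $\kappa$ is the prior cost of an edge. It combines the prior odds with the width of the slab.

As in Basu and Michailidis (2015), let $\mu_{\min}$ and $\mu_{\max}$ be the extreme squared singular values of $I-W_0z$ over complex $|z|=1$. Put $\mathcal B=(1+\mu_{\max})/\mu_{\min}$. We call the process *regular* if it is stable and stationary, $\|\operatorname{Cov}(y^t)\|=O(1)$, and $\mathcal B\sqrt{b\log p/n}\to0$.

**Assumption B1 (errors).** The eigenvalues of $\Sigma_0$ lie in a fixed compact subinterval of $(0,\infty)$.

**Assumption B2 (prior).** For a fixed $\epsilon>0$ and all large $n$, $\kappa\ge p^{2+\epsilon}$ and $p\rho\le n(pv)^{-\epsilon}$. Also, $\zeta=o(\log\kappa)$.

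**Assumption B3 (signal).** $\log\kappa=o(n\min\{s^2,1/b\})$.

**Assumption B4 (sparsity).** One of the following holds:

(a) $b\log(v\log p)=o(\log\kappa)$;

(b) the process is regular and $\mathcal B^2b^2/n=o(\log\kappa)$.

**Theorem 1 (Strong Model Selection Consistency).** *For the model and prior of Section 2, under Assumptions B1–B4,*
$$\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)\xrightarrow{\ \mathbb P_0\ }1\qquad\text{as }n\to\infty.$$

The conditions simplify when the slab variance is fixed.

**Corollary 1 (Fixed Slab Variance).** *Let B1 hold, with $\tau$ fixed, $q\le1/2$ and $v=O(1)$. Suppose that, for a fixed $\epsilon>0$,*
$$\sqrt n/q\ge p^{2+\epsilon}\qquad\text{and}\qquad\log(n/q)=o(ns^2).$$
*Then the conclusion of Theorem 1 holds in each of the following cases:*

*(a) $q\le p^{-cb}$ for a fixed $c>0$;*

*(b) the process is regular and $\mathcal B^2b^2/n=o(\log(n/q))$.*

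*Proof.* The variable $a_{0i}'z^1$ is a coordinate of $\mathbb E_0(y^2\mid y^1)$, so its variance is at most $v$. By B1, this variance is at least a constant times $\|a_{0i}\|^2$. Hence $\zeta=O(1)$ and $bs^2=O(1)$. Moreover, $\kappa\asymp\sqrt n/q$ and $p\rho=O(\sqrt n/p)$. Assumptions B2–B4 follow, with a smaller $\epsilon$. ∎

**Remark 1.** The main text of CKM assumes bounded error eigenvalues, and identifies $\mathcal B\sqrt{b\log p/n}$ as the quantity in Assumption A1. We need that quantity only in case (b). The main text does not give the rates imposed on $q$, $\tau$ or $s$, so we allow a range of rates. Section 5 shows that the exponent $2$ in Corollary 1 cannot be lowered. It also shows that consistency can fail if $\log(n/q)$ is of larger order than $ns^2$, or of smaller order than $b^2/n$.

## 4. Proof of Strong Selection Consistency

Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. All constants and $o(\cdot)$ terms are nonrandom and uniform over rows and supports.

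Fix $r\in(2/3,1)$ with $r^3(2+\epsilon)>2+\epsilon/2$, and put
$$\eta=\frac{1-r}3,\qquad K=C_0v\log p,\qquad\bar\kappa=\kappa\sqrt K,$$
where the constant $C_0\ge1$ is chosen in Section 4.3. With either form of B4, the assumptions give
$$\log K=o(\log\kappa),\qquad b\log\bar\kappa+b\log(pv)+\zeta=o(n).\tag{4.1}$$

### 4.1. Reduction to scalar regressions

The prior and the pseudo-likelihood both factor over rows. The row supports are therefore independent under the pseudo-posterior. Fix a row $i$, with support $S$ and true support $S_0$.

**Lemma 1.** *The pseudo-posterior of $S$ equals its posterior in a scalar Gaussian regression $\tilde y_t=x_t'\phi+\sigma\xi_t$ with the following properties.*

*(i) For a monthly row, $x_t=(z^{t-1},u_t)$ and $\phi=(a,g)$, where $u_t\in\mathbb R^2$ is a fixed linear function of $\boldsymbol y^t_{i,\mathrm H}$. For a quarterly row, $u_t$ and $g$ are absent.*

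*(ii) Given $S$ and $\sigma^2$, we have $a_{S^c}=0$, and $a_S\sim\mathcal N(0,\sigma^2\tau^2I)$ and $g\sim\mathcal N(0,\sigma^2I_2)$ are independent. Also, $\sigma^2\sim\mathrm{IG}(\alpha_*,\beta_*)$ with $c\le\alpha_*,\beta_*\le C$.*

*(iii) Under $\mathbb P_0$, the regression holds with $\sigma=1$ and $\phi_0=(a_{0i},g_0)/\sigma_0$, where $c\le\sigma_0\le C$ and $\|g_0\|\le C$.*

*(iv) There is a filtration $(\mathcal H_t)$ such that $x_t,\xi_1,\dots,\xi_{t-1}$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the vector $(\xi_t,x_{t+1})$ is Gaussian, with $\xi_t\sim\mathcal N(0,1)$ and $\operatorname{Cov}(x_{t+1}\mid\mathcal H_t)\succeq cI$.*

*Proof.* Consider a monthly row. Let $f_1=V^{-1}\delta/(\delta'V^{-1}\delta)$, and let $f_2,f_3$ be a basis of $\delta^\perp$ that is orthonormal for the inner product defined by $V$. The matrix $F$ with rows $f_1',f_2',f_3'$ satisfies
$$F\delta=(1,0,0)',\qquad FVF'=\operatorname{diag}(2\beta_1,1,1)$$
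for a fixed $\beta_1>0$. Write $F\boldsymbol y^t_{i,\mathrm H}=(\tilde y_t,u_t')'$. Then $u_t$ depends only on $\boldsymbol\varepsilon^t_{i,\mathrm H}$.

Partition $\Psi=F\Sigma_iF'$ in the same way, and put
$$\Phi=\Psi_{22},\qquad g=\Phi^{-1}\Psi_{21},\qquad\sigma^2=\Psi_{11}-g'\Phi g.$$
Then $\sigma^{-2}=(\Psi^{-1})_{11}=\delta'\Sigma_i^{-1}\delta$, so $\sigma^2$ is the variance used in the slab. The Jacobian of this parametrization is $|\Phi|$. Also, $|\Psi|=\sigma^2|\Phi|$ and
$$\operatorname{tr}(V\Sigma_i^{-1})=\frac{2\beta_1+\|g\|^2}{\sigma^2}+\operatorname{tr}\Phi^{-1}.$$
The inverse-Wishart density thus becomes the product of an $\mathrm{IG}(\omega/2,\beta_1)$ density for $\sigma^2$, an $\mathcal N(0,\sigma^2I_2)$ density for $g$, and a function of $\Phi$. The row likelihood is proportional to
$$\prod_t\mathcal N(\tilde y_t;\,a'z^{t-1}+g'u_t,\,\sigma^2)\ \prod_t\mathcal N(u_t;\,0,\Phi).$$
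The integral over $\Phi$ is finite for $n\ge2$ and does not involve $S$, so it cancels.

Let $g_0,\sigma_0$ be the values of $g,\sigma$ at the true covariance of $\boldsymbol\varepsilon^t_{i,\mathrm H}$. They obey the stated bounds by B1. Dividing $\tilde y_t$, $\phi$ and $\sigma$ by $\sigma_0$ gives (i)–(iii).

For (iv), let $\mathcal H_t$ be generated by $y^0,\varepsilon^1,\dots,\varepsilon^{t-1},u_t$. All variables are jointly Gaussian, and the regression residual $\xi_t$ is independent of $\mathcal H_t$. Up to permutations, the map
$$(\varepsilon^t,\varepsilon^{t+1})\mapsto(J\varepsilon^t,u_t,u_{t+1})$$
is block diagonal, with blocks from a fixed finite list. Each block has full row rank. For the block with rows $(1,\theta,\theta^2),f_2',f_3'$, this holds because $(1,\theta,\theta^2)\delta=3\theta^2\ne0$. By B1, the image has covariance at least $cI$. Conditioning on $u_t$ takes a Schur complement, which preserves this bound and gives $\operatorname{Cov}(x_{t+1}\mid\mathcal H_t)$.

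For a quarterly row, only the rescaling and the last paragraph are needed, with $u_t$ omitted. ∎

Write the true regression as $\tilde y=X\phi_0+\xi$. Let $\mathcal V_S=\{\phi:a_{S^c}=0\}$, which has dimension $|S|$ or $|S|+2$. Define
$$\operatorname{pen}(\phi)=\frac{\|a\|^2}{\tau^2}+\|g\|^2,\qquad Q(\phi)=2\beta_*+\|\tilde y-X\phi\|^2+\operatorname{pen}(\phi),$$
and note that $\operatorname{pen}(\phi_0)\le C(1+\zeta)$. Let $H_S$ be the matrix of the quadratic form $\|Xh\|^2+\operatorname{pen}(h)$ on $\mathcal V_S$. Put
$$Q_0=Q(\phi_0),\qquad R_S=\min_{\mathcal V_S}Q,\qquad G_S=\det\Big(\frac{H_S}{nK}\Big)^{-1/2},\qquad N=n+2\alpha_*.$$
In dimension zero, determinants equal one and integration means evaluation at zero.

Let $L_S$ be the marginal likelihood of $S$ in the scalar regression. Integrating over $\phi$ and then $\sigma^2$ gives
$$\rho^{|S|}L_S=c_n\,\bar\kappa^{-|S|}G_SR_S^{-N/2}.\tag{4.2}$$
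Here $c_n=(2\pi)^{-n/2}2^{N/2}\Gamma(N/2)\beta_*^{\alpha_*}/\Gamma(\alpha_*)$ for a quarterly row, and this expression is divided by $nK$ for a monthly row.

From now on, $j=|S\setminus S_0|$, $d=|S_0\setminus S|$ and $\ell=j+d$. The posterior odds of $S$ against $S_0$ are
$$\Omega_S=\bar\kappa^{\,d-j}\,\frac{G_S}{G_{S_0}}\Big(\frac{R_{S_0}}{R_S}\Big)^{N/2}.\tag{4.3}$$
Since $\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)^{-1}=\prod_i(1+\sum_{S\ne S_0}\Omega_S)$, it suffices to prove
$$\sum_i\sum_{S\ne S_0}\Omega_S\xrightarrow{\ \mathbb P_0\ }0.\tag{4.4}$$

### 4.2. A fractional moment of the likelihood ratio

Let $\Lambda(h)=\exp(\xi'Xh-\|Xh\|^2/2)$. This is the likelihood ratio of $\phi_0+h$ to $\phi_0$ at unit variance, and
$$\frac{Q_0-Q(\phi)}2=\log\Lambda(\phi-\phi_0)+\frac{\operatorname{pen}(\phi_0)-\operatorname{pen}(\phi)}2.\tag{4.5}$$

**Lemma 2.** *Let $\mathcal W$ be a nonrandom subspace of dimension $m\le n/4$, and let $h_0$ be a nonrandom vector at distance $D$ from it. Then*
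$$\mathbb E_0\int_{\mathcal W}\Lambda(h-h_0)^r\,dh\le(C/n)^{m/2}(1+cD^2)^{-n/8}.$$

*Proof.* Fix $h$ and put $\mu_t=h'x_t$. Then $\Lambda(h)^r=\prod_{t=1}^nU_tT_t$, where
$$U_t=e^{r\mu_t\xi_t-r^2\mu_t^2/2},\qquad T_t=e^{-r(1-r)\mu_t^2/2}.$$
Given $\mathcal H_t$, weighting by $U_t$ shifts the mean of the Gaussian pair $(\xi_t,\mu_{t+1})$ and leaves its covariance unchanged. A Gaussian variable $Y$ with any mean satisfies $\mathbb Ee^{-\lambda Y^2/2}\le(1+\lambda\operatorname{Var}Y)^{-1/2}$ for $\lambda\ge0$. By Lemma 1(iv),
$$\mathbb E_0(U_tT_{t+1}\mid\mathcal H_t)\le(1+c\|h\|^2)^{-1/2}.$$
The product $U_tT_{t+1}$ is $\mathcal H_{t+1}$-measurable. Also, $T_1\le1$ and $\mathbb E_0(U_n\mid\mathcal H_n)=1$. Conditioning backward in time gives
$$\mathbb E_0\Lambda(h)^r\le(1+c\|h\|^2)^{-(n-1)/2}.$$

Since $(n-1)/2\ge n/8+n/4$, the expectation in the lemma is at most $(1+cD^2)^{-n/8}$ times
$$\int_{\mathbb R^m}(1+c\|w\|^2)^{-n/4}dw=\Big(\frac\pi c\Big)^{m/2}\frac{\Gamma(n/4-m/2)}{\Gamma(n/4)}\le\Big(\frac Cn\Big)^{m/2}.$$
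The last step uses $(\log\Gamma)'(x)\ge\log(x/2)$ for $x\ge2$. ∎

The next bound treats overfitted and underfitted supports together. Put
$$\Delta_S=\max\{(Q_0-R_S)/2,\ -\eta n\}.$$

**Lemma 3.** *If $|S|\le n/5$, then $\mathbb E_0\,G_Se^{r\Delta_S}\le(CK)^{|S|+1}e^{C\zeta}\,\bar\kappa^{-2d}$.*

*Proof.* Let $m=\dim\mathcal V_S$. Gaussian integration and (4.5) give
$$\Big(\frac{2\pi}{rnK}\Big)^{m/2}G_S\,e^{r(Q_0-R_S)/2}=\int_{\mathcal V_S}e^{r(Q_0-Q(\phi))/2}d\phi\le e^{\operatorname{pen}(\phi_0)}\int_{\mathcal V_S}\Lambda(\phi-\phi_0)^rd\phi.$$
Similarly,
$$\Big(\frac{2\pi}{rnK}\Big)^{m/2}G_S\le\int_{\mathcal V_S}e^{r\xi'Xh-rh'H_Sh/2}dh\le\int_{\mathcal V_S}\Lambda(h)^rdh.$$
The squared distance from $\phi_0$ to $\mathcal V_S$ is at least $cds^2$. Lemma 2 therefore yields
$$\mathbb E_0\,G_Se^{r\Delta_S}\le(CK)^{m/2}\big\{e^{C(1+\zeta)}(1+cds^2)^{-n/8}+e^{-r\eta n}\big\}.$$
Because $d\le b$, $\log(1+cds^2)$ is at least a constant times $d\min\{s^2,1/b\}$. By B3 and (4.1), both $(1+cds^2)^{-n/8}$ and $e^{-r\eta n}$ are at most $\bar\kappa^{-2d}$. ∎

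### 4.3. Proof of Theorem 1 under Assumption B4(a)

**Step 1: a good event.** Let $\mathcal E$ be the event that, in every row, $|\|\xi\|^2-n|\le\eta n/2$ and all diagonal entries of all $H_S$ are at most $nK$.

The first requirement fails with probability at most $2pe^{-cn}\to0$, because $\|\xi\|^2\sim\chi^2_n$. For the second, each entry of $X$ is centered Gaussian with variance at most $Cv$. By Jensen's inequality, each column $X_l$ satisfies
$$\mathbb E_0\exp\Big(\frac{\|X_l\|^2}{4Cvn}\Big)\le\frac1n\sum_t\mathbb E_0\exp\Big(\frac{x_{tl}^2}{4Cv}\Big)\le\sqrt2.$$
The $k$ regressions use $k+2k_1=p$ columns in all, and $\tau^{-2}\le\zeta=o(n)$. Markov's inequality and a union bound give $\mathbb P_0(\mathcal E)\to1$ for large $C_0$.

On $\mathcal E$, Hadamard's inequality gives $G_S\ge1$ for every $S$, and (4.1) gives $|Q_0-N|\le\eta n$.

**Step 2: small supports.** Put $\gamma=r\eta/4$ and $M=\gamma n/\log(pv)$. Call $S$ small if $|S|\le M$. There are at most $(p+1)^{M+1}$ pairs of a row and a small support, and $(p+1)CK\le(pv)^2$. By Lemma 3, the probability that $\mathcal E$ occurs and some such pair has $\Delta_S>\eta n$ is at most
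$$e^{-r\eta n}(pv)^{2M+2}e^{C\zeta}=e^{-r\eta n/2+o(n)}\to0.$$
We may therefore assume that $\mathcal E$ holds and that $|\Delta_S|\le\eta n$ for all small $S$.

If $|Q_*-N|\le\eta n$ and $|\Delta|\le\eta n$, the mean value theorem gives
$$(1-2\Delta/Q_*)^{-N/2}=e^{\vartheta\Delta}\quad\text{for some }\vartheta\in[r,1/r].\tag{4.6}$$
Indeed, $1/\vartheta\in[1-3\eta,1+3\eta]\subset[r,1/r]$.

Now insert $R_{S_0}\le Q_0$, $R_S\ge Q_0-2\Delta_S$ and $G_{S_0}\ge1$ into (4.3). Since $G_S\ge1$ and $1\le\vartheta/r\le r^{-2}$, we obtain
$$\Omega_S\le\bar\kappa^{\,d-j}G_Se^{\vartheta\Delta_S}\le w_S^{\vartheta/r},\qquad w_S:=\bar\kappa^{\,d-r^2j}G_Se^{r\Delta_S}.$$
In particular, $\Omega_S\le w_S$ whenever $w_S\le1$.

For $S\ne S_0$, Lemma 3, B2 and B4(a) give
$$\mathbb E_0w_S\le(CK)^{b+j}e^{C\zeta}\kappa^{-r^2\ell}\le\kappa^{-(r^2-o(1))\ell}\le p^{-(2+\epsilon/2)\ell}.\tag{4.7}$$
In each row, at most $p^\ell$ supports have a given value of $\ell$. The sum of $w_S$ over all rows and all small $S\ne S_0$ thus has expectation at most
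$$p\sum_{\ell\ge1}p^{-(1+\epsilon/2)\ell}\to0.$$
Hence the small supports contribute $o_{\mathbb P_0}(1)$ to (4.4).

**Step 3: large supports.** Let $L_*=(2\pi)^{-n/2}e^{-\|\xi\|^2/2}$ be the scalar likelihood at the truth. For any $(\phi,\sigma^2)$, the likelihood divided by $L_*$ is a product whose $t$th factor has conditional mean one given $\mathcal H_t$. Integrating over the prior gives $\mathbb E_0(L_S/L_*)=1$. With $\lambda=(pv)^{\epsilon/2}$, B2 yields
$$\mathbb E_0\sum_{|S|>M}\rho^{|S|}\frac{L_S}{L_*}\le\lambda^{-M}(1+\lambda\rho)^p\le\exp\Big\{-\frac{\epsilon\gamma n}2+\frac n\lambda\Big\}\le e^{-cn}.$$

By Stirling's formula, $c_n=(2\pi)^{-n/2}(N/e)^{N/2}e^{o(n)}$. On $\mathcal E$, (4.2) and the inequality $\log x\le x-1$ then give
$$\rho^{|S_0|}\frac{L_{S_0}}{L_*}\ge e^{-o(n)}\bar\kappa^{-b}\Big(\frac N{Q_0}\Big)^{N/2}e^{(\|\xi\|^2-N)/2}\ge e^{-o(n)}\bar\kappa^{-b}e^{(\|\xi\|^2-Q_0)/2}\ge e^{-o(n)}.$$
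The last step uses (4.1). On $\mathcal E$, the contribution of the large supports to (4.4) therefore has expectation at most $pe^{-cn+o(n)}\to0$. This proves (4.4). ∎

### 4.4. The modification under Assumption B4(b)

Beyond (4.1), we used B4(a) only to absorb $(CK)^b$ in (4.7). When $\ell>b$, (4.1) already does this. It remains to treat supports with $1\le\ell\le b$, all of which are small. For these, we cancel the part of the fit that $S$ and $S_0$ share.

**Concentration.** By regularity and Lemma 1, $\Sigma_x=\operatorname{Cov}(x_t)$ has eigenvalues in $[c,C]$. The spectral density of $y^t$ is
$$(2\pi)^{-1}(I-W_0z)^{-1}\Sigma_0(I-W_0z)^{-*},\qquad|z|=1,$$
and has norm at most $C\mathcal B$. For a unit vector $h$, the variable $h'x_t$ is a bounded linear function of $(y^{t-1},y^t)$. Hence the Gaussian vector $Xh$ has covariance of norm at most $C\mathcal B$. Bernstein's inequality for weighted sums of independent $\chi^2_1$ variables gives
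$$\mathbb P_0\big(|\|Xh\|^2-nh'\Sigma_xh|>\mathcal Bnx\big)\le2e^{-cnx^2},\qquad0<x\le1.$$

The unit sphere in dimension $m$ has a $1/4$-net with at most $9^m$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. For these standard facts, see Vershynin (2018, Chapters 2 and 4); their use for VAR models follows Basu and Michailidis (2015).

Take $x^2=C(b+\ell\log p)/n$. For each row and support, with failure probability at most $p^{-3\ell}$,
$$|h_1'(X'X/n-\Sigma_x)h_2|\le\nu_\ell\|h_1\|\|h_2\|\quad\text{for all }h_1,h_2\in\mathcal V_{S\cup S_0},\tag{4.8}$$
where $\nu_\ell^2=C\mathcal B^2(b+\ell\log p)/n=o(1)$. The event $\mathcal E'$ that (4.8) holds for all rows and all supports with $1\le\ell\le b$ has probability tending to one. On it, $\|Xh\|^2\asymp n\|h\|^2$ on each $\mathcal V_{S\cup S_0}$.

For a nonrandom subspace $\mathcal W\subset\mathcal V_{S\cup S_0}$, put $Z(\mathcal W)=\max_{\mathcal W}\log\Lambda$. On $\mathcal E'$, Gaussian integration gives $\int_{\mathcal W}\Lambda^r\ge(Cn)^{-\dim\mathcal W/2}e^{rZ(\mathcal W)}$. Lemma 2 then gives
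$$\mathbb E_0\big[e^{rZ(\mathcal W)}1_{\mathcal E'}\big]\le C^{\dim\mathcal W}.\tag{4.9}$$
In particular, with probability tending to one, $Z(\mathcal V_{S_0})\le C(b+\log p)$ in every row. We work on this event, on $\mathcal E'$, and on the events of Steps 1 and 2.

**Cancellation.** Let $\mathcal U=\mathcal V_{S\cap S_0}$, and let $\mathcal W$ be its $\Sigma_x$-orthogonal complement in $\mathcal V_{S\cup S_0}$. Then $\dim\mathcal W=\ell$. For $\phi\in\mathcal V_S$, write $\phi-\phi_0=h_1+h_2$ with $h_1\in\mathcal U$ and $h_2\in\mathcal W$.

The vector $h_2$ equals $-\phi_0$ on $S_0\setminus S$, so $\|Xh_2\|^2\ge cnds^2$. By (4.8),
$$|h_1'X'Xh_2|\le C\nu_\ell^2\|Xh_1\|^2+\frac{1-r}4\|Xh_2\|^2.$$
Expand $\log\Lambda(h_1+h_2)$, set aside a further $(1-r)\|Xh_2\|^2/4$, and maximize over $h_1$ and $h_2$ separately. This gives
$$\log\Lambda(\phi-\phi_0)\le(1+C\nu_\ell^2)Z(\mathcal U)+Z(\mathcal W)/r-cnds^2.$$

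The maximizer $\hat h$ of $\Lambda$ on $\mathcal U$ satisfies $\|X\hat h\|\le\|\xi\|$. Thus $\|\hat h\|\le C$ and $\operatorname{pen}(\phi_0+\hat h)\le C(1+\zeta)$. Since $R_{S_0}\le Q(\phi_0+\hat h)$, (4.5) yields
$$\begin{aligned}\frac{R_{S_0}-R_S}2&\le\frac{Z(\mathcal W)}r+C\nu_\ell^2(b+\log p)+C(1+\zeta)-cnds^2\\&\le\frac{Z(\mathcal W)}r+o(1)\,\ell\log\kappa-3d\log\bar\kappa.\end{aligned}\tag{4.10}$$
The second line uses B2, B3, B4(b), and
$$\nu_\ell^2(b+\log p)\le C\mathcal B^2b^2/n+o(1)\,\ell\log p.$$

**The odds.** Let $\Delta$ be the minimum of $\eta n$ and the last line of (4.10). By (4.1), $|\Delta|\le\eta n$. By Step 2 and (4.10), $R_S\ge R_{S_0}-2\Delta$. Moreover, $\|\xi\|^2-2Z(\mathcal V_{S_0})\le R_{S_0}\le Q_0$, so (4.6) applies with $Q_*=R_{S_0}$.

Within $S\cup S_0$, adding a coordinate multiplies $\det H$ by a Schur complement in $[cn,nK]$. Hence $G_S/G_{S_0}\le(CK)^{j/2}$. Since $3r>2$, (4.3) gives
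$$\Omega_S\le\kappa^{-(1-o(1))\ell}e^{Z(\mathcal W)/r^2}.$$
By (4.9) and the choice of $r$, the $r^3$th power of the right side has expectation at most $p^{-(2+\epsilon/2)\ell}$ on $\mathcal E'$. Use this power in place of $w_S$ in the summation that ends Step 2. This proves (4.4) under B4(b). ∎

## 5. Examples Showing That the Rate Conditions Are Needed

In these examples, B1 holds, $\tau$ is fixed, $q\le1/2$ and $v=O(1)$. They are not used in the proof.

**Example 1 (the exponent 2).** When the diagonal bound of Step 1 holds, adding an edge cannot decrease $G_S$ or increase $R_S$. By (4.3), every graph with one extra edge has odds at least $1/\bar\kappa$ against $\mathcal G_0$. If at least half of the entries of $A_0$ vanish, then with probability tending to one,
$$\pi_{\rm pseudo}(\mathcal G_0\mid\mathcal Y)\le\frac{2\bar\kappa}{k^2}\le\frac{C\sqrt{n\log p}}{qp^2}.$$
Consistency therefore fails if $\sqrt n/q\le p^{2-\epsilon}$. In particular, the computational default of CKM, $q=1/p$ with fixed $\tau$, is not strongly consistent when $p\ge n^{1/2+\epsilon}$.

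**Example 2 (the signal condition).** Let all series be quarterly, let $\Sigma_0=I$, and let the only nonzero entry of $A_0$ be $a_{12}=s\le1$. In row 1, both $H_{S_0}/n$ and $R_{S_0}/n$ tend to one in probability, and
$$R_\emptyset-R_{S_0}=(X_2'\tilde y)^2/H_{S_0}=O_{\mathbb P_0}(1+ns^2).$$
Thus $\log\Omega_\emptyset=\log\kappa-O_{\mathbb P_0}(1+ns^2)$. Consistency fails if $ns^2=o(\log(n/q))$.

**Example 3 (the sparsity condition).** Let all series be quarterly, with $p=n$, $\Sigma_0=I$, $\tau=1$ and $m=\lfloor n^{2/3}\rfloor$. Consider the stationary process
$$y_1^t=m^{-1/2}\sum_{l=2}^{m+1}y_l^{t-1}+\varepsilon_1^t,\qquad y_l^t=\tfrac12y_l^{t-1}+\varepsilon_l^t\quad(l\ge2).$$
It is regular, with $\mathcal B=O(1)$ and $b^2/n\asymp ns^2\asymp n^{1/3}$.

In row 1, let $X_0$ contain the true regressors, and put $\Pi=X_0(X_0'X_0+I)^{-1}X_0'$. The own-lag column is $X_1=T\xi+\psi$, where $T$ is the lag matrix, $(X_0,\psi)$ is independent of $\xi$, and $\|\psi\|^2=O_{\mathbb P_0}(n)$.

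We have $\|(I-\Pi)X_0\|\le1$, $\|a_{01}\|=1$ and $\operatorname{tr}T=0$. Chebyshev's inequality, conditionally on $(X_0,\psi)$, gives
$$X_1'(I-\Pi)\tilde y=-\operatorname{tr}(\Pi T)+O_{\mathbb P_0}(\sqrt n).$$
The Bernstein and net argument of Section 4.4 shows that $X_0'X_0/n$ and the symmetric part of $X_0'TX_0/n$ approach $\frac43I$ and $\frac23I$ in operator norm. Hence $\operatorname{tr}(\Pi T)=m(1/2+o_{\mathbb P_0}(1))$. This is the familiar bias of residual autocorrelations (Durbin and Watson (1950)).

With probability tending to one, adding the own lag therefore lowers $R_{S_0}$ by at least
$$\frac{\{X_1'(I-\Pi)\tilde y\}^2}{\|X_1\|^2+1}\ge\frac{cb^2}n.$$
Since $R_{S_0}\le Q_0\le Cn$ with probability tending to one, the odds of this false edge are at least $\bar\kappa^{-1}e^{cb^2/n}$. Consistency fails if $\log(n/q)=o(b^2/n)$. The choice $q=p^{-3}$ is such a case, and it satisfies every other hypothesis of Corollary 1(b).
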